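\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ha}{\mathcal{H}_n^{\mathrm{avg}}}
\newcommand{\Hu}{\mathcal{H}_n^{\mathrm{unit}}}
\newcommand{\SR}{\phi^{\mathrm{SR}}}

\begin{document}

\title{A Lower Bound for Exact Stratified Tests of Projection Coefficients with Heterogeneous Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
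The stratified randomization test of D'Haultf\oe{}uille and Tuvaandorj (2024) rejects with probability exactly $\alpha$ when the error is independent of the regressors of interest $X$ given the controls $Z$. It is asymptotically valid under moment restrictions that hold conditional on $Z$. We ask how far these restrictions can be relaxed, taking the regressors to be i.i.d.\ and bounded and $Z$ to have finite support. The main result is a finite sample bound on the power of every test. Suppose that no nonzero linear combination of the components of $\E[X|Z]$ is linear in $Z$. If a test is exact under conditional independence, and uniformly asymptotically valid for the linear projection coefficient of independent, non-identically distributed observations, then its power tends to $\alpha$ against all root-$n$ alternatives in the Gaussian linear model. If its size may exceed $\alpha$ by $\eta_n$, with $n^{-1/2}\ll\eta_n\ll1$, the best detection rate in that model is of exact order $\sqrt{\log(1/\eta_n)/n}$. For scalar $X$, nonlinearity of $\E[X|Z]$ is also necessary for the impossibility. If validity is only required when each unit's error is orthogonal to its regressors, we construct an exact test that keeps root-$n$ power against correctly specified alternatives.

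\medskip\noindent\textbf{Keywords:} Linear projection, permutation tests, exact tests, misspecification, lower bounds.
\end{abstract}

\section{Introduction}

A regression coefficient is often read as a linear projection coefficient, with no claim that the regression function is linear or that all units share one distribution. Heteroskedasticity-robust tests support this reading, since they remain asymptotically valid, though possibly conservative. Permutation tests offer a different guarantee, exactness in finite samples under an independence condition. In many problems, studentizing a permutation test delivers both guarantees at no first-order cost.

D'Haultf\oe{}uille and Tuvaandorj (2024, DT hereafter) obtain a result of this kind for the hypothesis $\beta=\beta_0$ in
\begin{equation}\label{eq:model}
y_i=X_i'\beta+Z_i'\gamma+u_i,\qquad i=1,\dots,n.
\end{equation}
Their stratified randomization (SR) test permutes observations that share the same value of $Z$. It is exact when $u\indep X|Z$. For independent but not necessarily identically distributed observations, it has correct asymptotic level and root-$n$ power under two main conditions. One is that strata are few relative to $n$. The other is
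\begin{equation}\label{eq:C}
\E[(X_i',1)'u_i\,|\,Z_i]=0\quad\text{for all } i.\tag{C}
\end{equation}
Let $W_i=(X_i',Z_i')'$. Condition \eqref{eq:C} is stronger than the condition of White (1980),
\begin{equation}\label{eq:U}
\E[W_iu_i]=0\quad\text{for all } i,\tag{U}
\end{equation}
which is in turn stronger than
\begin{equation}\label{eq:A}
\textstyle\sum_{i=1}^n\E[W_iu_i]=0.\tag{A}
\end{equation}
Condition \eqref{eq:A} merely defines $(\beta,\gamma)$ as the projection coefficient. The usual robust tests need no further exogeneity condition.

This paper determines how far along this list one can go with any test, when the regressors are i.i.d.\ and bounded and $Z$ has finite support. One can reach \eqref{eq:U}, although the SR test itself does not. In general one cannot reach \eqref{eq:A}.

The second statement is our main result. Suppose that no nonzero linear combination of the components of $\E[X|Z]$ is linear in $Z$. Consider any test whose rejection probability equals $\alpha$ under conditional independence and is at most $\alpha+\eta$ under \eqref{eq:A} with bounded moments. We show that in the Gaussian linear model, for every $n$,
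\begin{equation}\label{eq:intro}
|\text{power}-\alpha|\le C\,(\eta+n^{-1/2})^{c}\exp\left(Cn\|\beta-\beta_0\|^2\right),
\end{equation}
where $c,C>0$ do not depend on the test. An asymptotically valid test thus has no power beyond its level at the root-$n$ scale, however large the local parameter. This is so even though a permutation test and a robust test each have root-$n$ power.

The detection rate implied by \eqref{eq:intro} is optimal. For $n^{-1/2}\ll\eta\ll1$, a modified SR test detects correctly specified alternatives at a distance of order $\sqrt{\log(1/\eta)/n}$. The impossibility disappears if the test may be conservative under conditional independence, if $\E[X|Z]$ is linear, or if \eqref{eq:A} is replaced by \eqref{eq:U}.

The difficulty is that the null and the alternative are statistically distinguishable, so no argument based on their total variation distance can give \eqref{eq:intro}. We use a maximum principle instead. Heterogeneity across units lowers the covariance matrix of sample averages, in any direction we choose. Exactness forces the rejection probability to reach its upper bound $\alpha$ at interior points of the resulting family of null distributions. The first-order conditions at these points, combined with analyticity, leave only the constant power function.

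\medskip\noindent
\textbf{Related literature.} Besides DT, the closest works are DiCiccio and Romano (2017) and Pouliot (n.d.). The partial correlation test of the former is valid under \eqref{eq:U} with i.i.d.\ data but is not exact. The latter gives a test that is exact and also asymptotically valid for the best linear predictor. Its exactness requires errors that are exchangeable across all units, as do the finite sample guarantees of Lei and Bickel (2021), Guan (2024), Wen, Wang and Wang (2025) and, apart from approximate extensions, Li, Zhou and Zhang (2026). Our bound concerns the stronger guarantee of DT, in which the error distribution may depend on $Z$. Chung and Romano (2013), Wu and Ding (2021), Cohen and Fogarty (2022) and Young (2023) combine exactness under a sharp null with asymptotic validity under a weak null in other settings. We know of no earlier result showing that such a combination rules out root-$n$ power with a fixed number of strata. The impossibility theorem of Shah and Peters (2020), for instance, requires a continuous conditioning variable.

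We use several known ideas. Unit-specific means make variance estimators conservative, and the excess cannot be estimated in general; see Liu and Singh (1995), Bachoc, Preinerstorfer and Steinberger (2020) and Abadie et al.\ (2020). Han and Niles-Weed (2024) compare randomly relabeled independent observations with i.i.d.\ ones through expansions related to ours, which goes back to Hoeffding (1948). Lehmann (1952) and Andrews (2012) show that unbiasedness or similarity can be very costly when the null has a corner. Our test under \eqref{eq:U} adds Gaussian noise to make two statistics independent, a device used in selective inference (Rasines and Young, 2023). It then combines them in the manner of the similar tests for independent statistics studied by Miles and Chambaz (2021).

\medskip\noindent
\textbf{Organization of the paper.} Section \ref{sec:setup} gives the framework and defines the tests. Section \ref{sec:prop} states the lower bound and the results that show its sharpness. Section \ref{sec:concl} concludes. Proofs are in the appendices.

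\section{The set-up and definition of the tests}\label{sec:setup}

\subsection{The null hypotheses}

The observations $O_i=(W_i,y_i)$ are independent, with $X_i\in\mathbb R^k$ and $Z_i\in\mathbb R^p$. The law of $y_i$ given $W_i$ may depend on $i$ and $n$. We write $W=(X',Z')'$ for a generic regressor vector, and fix $\alpha\in(0,1/2]$ and $M\ge5$.

\begin{assumption}[Design]\label{A1}
The $W_i$ are i.i.d., with a given law that does not depend on $n$. The vector $X$ is bounded, and $Z$ includes a constant and has finite support. The matrices $\E[ZZ']$ and $Q_w\equiv\E[\V(X|Z)]$ are nonsingular.
\end{assumption}

Then $\E[WW']$ is nonsingular, so \eqref{eq:model} and \eqref{eq:A} define $(\beta,\gamma)=(\beta_n,\gamma_n)$ and the $u_i$ uniquely.

\begin{assumption}[Moments]\label{A2}
For all $i$, $\E[u_i^4|W_i]\le M$ and $\V(u_i|W_i)\ge1/M$ almost surely.
\end{assumption}

Let $\Ha$ be the set of laws of the sample that satisfy both assumptions with $\beta_n=\beta_0$. Let $\Hu$ be the subset on which \eqref{eq:U} holds. A test is a measurable function $\phi$ of the sample with values in $[0,1]$. It is \emph{asymptotically valid} on $\mathcal H_n$ if $\limsup_n\sup_{\mathcal H_n}\E[\phi]\le\alpha$. This is the same as validity along every sequence of laws, the notion that DT use. A test is \emph{exact} if $\E[\phi]=\alpha$ whenever the observations are i.i.d.\ and $y_i-X_i'\beta_0\indep X_i|Z_i$.

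Let $\Pi Z$ be the linear projection of $X$ on $Z$, and set
\[
X^w=X-\E[X|Z],\quad X^o=X-\Pi Z,\quad d(Z)=\E[X|Z]-\Pi Z,\quad \Delta=\E[d(Z)d(Z)'].
\]
The labels $w$ and $o$ stand for ``within'' and ``ordinary''. We have $Q_o\equiv\E[X^oX^{o\prime}]=Q_w+\Delta$. The matrix $\Delta$ is zero if $Z$ is a full set of stratum dummies, but is typically nonzero otherwise. For example, let $Z$ consist of a constant and a variable uniform on $\{-1,0,1\}$, and let $X$ be binary with probabilities $1/4$, $1/2$, $1/4$ of being one in the three strata. Then $\Delta=1/72$.

\subsection{Construction of the tests}

Let $v_i=y_i-X_i'\beta_0$. Write $\tilde X_i,\tilde v_i$ for deviations from stratum means, and $\dot X_i,\dot v_i$ for residuals from least squares regressions on $Z_i$. Define
\[
\psi_i=\begin{pmatrix}\tilde X_i\tilde v_i\\ \dot X_i\dot v_i\end{pmatrix},\quad
T=\begin{pmatrix}T_w\\T_o\end{pmatrix}=\frac1{\sqrt n}\sum_{i=1}^n\psi_i,\quad
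\hat\Sigma=\begin{pmatrix}\hat\Sigma_{ww}&\hat\Sigma_{wo}\\ \hat\Sigma_{ow}&\hat\Sigma_{oo}\end{pmatrix}=\frac1n\sum_{i=1}^n\psi_i\psi_i',
\]
and $\mathcal W_j=T_j'\hat\Sigma_{jj}^{-1}T_j$ for $j\in\{w,o\}$, with Moore--Penrose inverses if needed. Let $q$ be the $1-\alpha$ quantile of the $\chi^2_k$ distribution.

Let $\mathbb S_n$ be the group of permutations that preserve the strata. A superscript $\pi\in\mathbb S_n$ means that $(v_i)$ is replaced by $(v_{\pi(i)})$, with the regressors unchanged. For a test $\varphi$, let $\bar\varphi=|\mathbb S_n|^{-1}\sum_\pi\varphi^\pi$. If $\bar\varphi\equiv\alpha$, then $\varphi$ is exact. It even has conditional size $\alpha$ whenever, given the regressors, the law of $(v_i)$ is invariant under $\mathbb S_n$. The SR test $\SR$ is the permutation test based on $\mathcal W_w$ and all of $\mathbb S_n$, with ties randomized so that its permutation average is $\alpha$.

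Any test $\varphi$ can be made exact by the map
\[
\mathcal E(\varphi)=\begin{cases}\alpha\varphi/\bar\varphi&\text{if }\bar\varphi\ge\alpha,\\[2pt]
\varphi+(1-\varphi)(\alpha-\bar\varphi)/(1-\bar\varphi)&\text{if }\bar\varphi<\alpha.\end{cases}
\]
Indeed, $\mathcal E(\varphi)$ takes values in $[0,1]$ and has permutation average $\alpha$. Moreover,
\begin{equation}\label{eq:exactify}
|\mathcal E(\varphi)-\varphi|\le|\bar\varphi-\alpha|/\alpha,\qquad\text{and}\qquad
\varphi\le\mathcal E(\varphi)\le\varphi+\alpha\ \text{ if }\bar\varphi\le\alpha.
\end{equation}

We consider two new exact tests. The \emph{screened test} with threshold $\tau_n$ is
\[
\phi^{\mathrm S}=\mathcal E\left(\SR\,1\{\mathcal W_o>\tau_n\}\right).
\]
For the second, let $N=(N_w',N_o')'\sim\mathcal N(0,\hat\Sigma)$ given the data, and
\begin{align*}
R_w&=1\{(T_w+N_w)'(2\hat\Sigma_{ww})^{-1}(T_w+N_w)>q\},\\
R_o&=1\{(T_o-N_o)'(2\hat\Sigma_{oo})^{-1}(T_o-N_o)>q\}.
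\end{align*}
The \emph{decorrelated test} is
\[
\phi^{\mathrm D}=\mathcal E(\varphi^{\mathrm D}),\qquad
\varphi^{\mathrm D}=\E_N\left[\alpha+\frac{(R_w-\alpha)(R_o-\alpha)}{1-\alpha}\right].
\]
The term in brackets equals $0$, $1$ or $\alpha/(1-\alpha)$, so $\varphi^{\mathrm D}\in[0,1]$.

\section{Statistical properties of exact tests}\label{sec:prop}

\subsection{A finite sample bound on power}

Fix a law $P$ for one observation under which
\begin{equation}\label{eq:base}
y=X'\beta_0+Z'\gamma+u,\qquad u\indep X|Z,\qquad \E[u|Z]=0,\qquad 0<\E[u^2|Z]<\infty.
\end{equation}
Let $\|\cdot\|_r$ be the norm of $L^r(P)$ and $\mathcal G=\{g\in L^2(P):\E_P[g|W]=0\}$. For $g\in\mathcal G$ with $g\ge-1$, let $P_g$ have density $1+g$ with respect to $P$. All these laws give $W$ the same distribution.

For $\delta\in(0,1/2]$ and a test $\phi$, we measure two errors in a neighborhood of $P$.
\begin{itemize}
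\item[-] The \emph{exactness error} $\eta_1(\phi)$ is the supremum of $|\E_{P_g^n}[\phi]-\alpha|$ over the $g\in\mathcal G$ that depend only on $(Z,u)$ and satisfy $\|g\|_\infty\le\delta$. Conditional independence holds under these laws, so $\eta_1(\phi)=0$ if $\phi$ is exact.
\item[-] The \emph{excess size} $\eta_2(\phi)$ is the supremum of $(\E_{P_{g_1}\otimes\cdots\otimes P_{g_n}}[\phi]-\alpha)^+$ over the $g_1,\dots,g_n\in\mathcal G$, at most five of them distinct, with $\|g_i\|_\infty\le\delta$ and $\sum_i\E_P[Wug_i]=0$. Under these laws \eqref{eq:A} holds with $\beta_n=\beta_0$.
\end{itemize}

\begin{theorem}[Finite sample lower bound]\label{thm:main}
Suppose that Assumption \ref{A1} and \eqref{eq:base} hold and that $\Delta$ is nonsingular. There exist $c,C>0$, depending only on $\delta$ and the law of $(W,u)$ under $P$, such that for all $n$, all tests $\phi$ and all $g\in\mathcal G$ with $g\ge-1$,
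\[
\left|\E_{P_g^n}[\phi]-\alpha\right|\le C\left(\eta_1(\phi)+\eta_2(\phi)+n^{-1/2}\right)^c\exp\left(Cn\|g\|_6^2\right).
\]
\end{theorem}

The test need not be a permutation test or satisfy any invariance, and it may be designed with full knowledge of $P$. Since $\delta$ is arbitrary, an arbitrarily small amount of heterogeneity suffices. The alternatives $P_g^n$ are themselves i.i.d.

Let $P^{\beta}$ be the Gaussian linear model: i.i.d.\ observations from \eqref{eq:model} with $u_i|W_i\sim\mathcal N(0,1)$ and $\gamma$ fixed.

\begin{corollary}[No root-$n$ power]\label{cor:main}
Suppose that Assumption \ref{A1} holds and $\Delta$ is nonsingular. If the tests $\phi_n$ are exact and asymptotically valid on $\Ha$, there exists $K_n\to\infty$ such that
\[
\sup_{\|\beta-\beta_0\|\le K_n/\sqrt n}\left|\E_{P^\beta}[\phi_n]-\alpha\right|\to0.
\]
\end{corollary}

The following informal argument explains the result. Since $\Delta$ is nonsingular, every direction $g$ is the sum of a direction $a$ that preserves conditional independence and a direction $b$ that preserves the projection coefficient. In these two coordinates, the data behave like a bivariate Gaussian vector with mean $(t_1,t_2)$. Heterogeneity subtracts a small positive semidefinite matrix from its covariance. Validity requires a rejection probability of at most $\alpha$ when $t_1=0$, whichever matrix is subtracted.

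Exactness makes the rejection probability equal to $\alpha$ when $t_2=0$, and so it stays equal to $\alpha$ when variance is removed in direction $a$. Now remove variance in direction $b$ as well. Averaging over a Gaussian $t_2$ undoes this second step and returns $\alpha$. Each law in the average is a null law, so the rejection probability is $\alpha$ under each of them. The subtracted matrix is now positive definite, and its off-diagonal entry can move either way. The derivative with respect to that entry must therefore vanish. Together, these equalities determine every Taylor coefficient of the power function.

\begin{remark}\label{rem:BS}
Conditional independence does not imply $\beta_n=\beta_0$, because $\E[v_i|Z_i]$ may be nonlinear. However, nothing is gained by asking for exactness only under correctly specified laws of the form \eqref{eq:base}, all of which satisfy \eqref{eq:C}. This follows from the argument of Bahadur and Savage (1956). Take $P_g$ as in the definition of $\eta_1$, and let $m(Z)=\E_{P_g}[u|Z]$. With probability $s$, replace $u$ by $-(1-s)m(Z)/s$. The new law satisfies \eqref{eq:base}, and its $n$-fold product is within $ns$ of $P_g^n$ in total variation. Letting $s\to0$ gives $\eta_1(\phi)=0$.
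\end{remark}

\subsection{The optimal detection rate}

Theorem \ref{thm:main} gives the right order for the trade-off between size distortion and power.

\begin{theorem}[Optimal rate]\label{thm:rate}
Suppose that Assumption \ref{A1} holds and $\Delta$ is nonsingular. Let $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$, and set $r_n=\sqrt{\log(1/\eta_n)/n}$. There exist $c_1,C_1,C_2>0$, depending only on $M$ and the law of $W$, such that:
\begin{enumerate}
\item If the tests $\phi_n$ are exact and $\sup_{\Ha}\E[\phi_n]\le\alpha+\eta_n$, then $\E_{P^\beta}[\phi_n]\to\alpha$ uniformly over $\|\beta-\beta_0\|\le c_1r_n$.
\item With $\tau_n=C_1\log(1/\eta_n)$, the exact test $\phi^{\mathrm S}$ satisfies $\sup_{\Ha}\E[\phi^{\mathrm S}]\le\alpha+\eta_n$ for all large $n$. Its power tends to one along every sequence of laws that satisfies Assumption \ref{A2}, \eqref{eq:C} and $C_2r_n\le\|\beta_n-\beta_0\|\le1$.
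\end{enumerate}
\end{theorem}

For instance, a size distortion of $n^{-s}$ with $0<s<1/2$ leads to the rate $\sqrt{\log n/n}$. The constants do not depend on $\beta_0$. Hence, by Fubini's theorem, a confidence region that inverts a measurable family of tests as in Part 1 has expected volume at least of order $r_n^k$ in the Gaussian model, against $n^{-k/2}$ for the usual Wald region.

\subsection{When root-$n$ power is possible}

The next result shows that the conclusions of DT can be recovered with \eqref{eq:U} in place of \eqref{eq:C} under the null. We write $\chi^2_k(\lambda)$ for a chi-squared variable with noncentrality $\lambda$.

\begin{theorem}[Unit-level exogeneity]\label{thm:unit}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, with any $\Delta$. The exact test $\phi^{\mathrm D}$ has the following properties.
\begin{enumerate}
\item $\sup_{\Hu}|\E[\phi^{\mathrm D}]-\alpha|\to0$.
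\item If \eqref{eq:C} holds, $\beta_n=\beta_0+h/\sqrt n$ with $h\ne0$, and $\Sigma_{jj}=\lim n^{-1}\sum_i\E[X_i^jX_i^{j\prime}u_i^2]$ exists for $j\in\{w,o\}$, then
\[
\E[\phi^{\mathrm D}]\to\alpha+\frac{(\rho_w-\alpha)(\rho_o-\alpha)}{1-\alpha}>\alpha,\qquad
\rho_j=\Pr\left[\chi^2_k\left(\tfrac12h'Q_j\Sigma_{jj}^{-1}Q_jh\right)>q\right].
\]
\item If \eqref{eq:C} holds, $\beta_n$ is bounded and $\sqrt n\|\beta_n-\beta_0\|\to\infty$, then $\E[\phi^{\mathrm D}]\to1$.
\end{enumerate}
\end{theorem}

The added noise cancels the correlation between $T_w$ and $T_o$. This requires a consistent estimator of their covariance, which $\hat\Sigma_{wo}$ provides under \eqref{eq:U} but not under \eqref{eq:A}. We do not claim that $\phi^{\mathrm D}$ is efficient.

The last result concerns the two other conditions of Corollary \ref{cor:main}, nonlinearity and exactness.

\begin{proposition}\label{prop:SR}
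Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\phi^{\mathrm I}=\SR\,1\{\mathcal W_o>q\}$.
\begin{enumerate}
\item If $\Delta=0$, then $\SR$ is asymptotically valid on $\Ha$. If $\Delta\ne0$, then $\E[\SR]\to1$ under some i.i.d.\ law in $\Hu$.
\item For any $\Delta$, $\phi^{\mathrm I}$ is asymptotically valid on $\Ha$, and its permutation average is at most $\alpha$.
\item Both tests have power tending to one along the sequences in Part 3 of Theorem \ref{thm:unit}.
\end{enumerate}
\end{proposition}

For scalar $X$ we obtain a dichotomy. An exact test that is asymptotically valid on $\Ha$, and consistent against all bounded Gaussian alternatives with $\sqrt n|\beta_n-\beta_0|\to\infty$, exists if and only if $\E[X|Z]$ is linear in $Z$. Outside the linear case, $\phi^{\mathrm I}$ retains finite sample validity but is conservative. When $\Delta$ is nonsingular, Theorem \ref{thm:main} shows that this cannot be repaired even asymptotically, because $\eta_1(\phi_n)\to0$ has the same consequence as exactness.

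\section{Conclusion}\label{sec:concl}

With finitely many strata and i.i.d.\ bounded regressors, the conditional exogeneity used by DT can be weakened to orthogonality unit by unit. When $\Delta$ is nonsingular, it cannot be weakened to orthogonality on average without losing exactness or root-$n$ power. A researcher who wants the average projection coefficient in such a design must accept a test that is not exact, or the slower rate of Theorem \ref{thm:rate}. Saturating the controls removes the conflict, but changes the coefficient.

Three questions remain open. We have not found the sharp constant in Theorem \ref{thm:rate}, nor the most powerful exact test under \eqref{eq:U}. Also, our least favorable laws use the randomness of the regressors, so the proof does not cover projection coefficients defined conditional on the realized design.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
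\item Abadie, A., S. Athey, G. W. Imbens and J. M. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.
\item Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation discussion paper.
\item Bachoc, F., D. Preinerstorfer and L. Steinberger (2020). Uniformly valid confidence intervals post-model-selection. \emph{Annals of Statistics} 48, 440--463.
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
\item Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics} 41, 484--507.
\item Cohen, P. L. and C. B. Fogarty (2022). Gaussian prepivoting for finite population causal inference. \emph{Journal of the Royal Statistical Society B} 84, 295--320.
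\item D'Haultf\oe{}uille, X. and P. Tuvaandorj (2024). A robust permutation test for subvector inference in linear regressions. \emph{Quantitative Economics} 15, 27--87.
\item DiCiccio, C. J. and J. P. Romano (2017). Robust permutation tests for correlation and regression coefficients. \emph{Journal of the American Statistical Association} 112, 1211--1220.
\item Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Annals of Statistics} 52. arXiv:2309.05482.
\item Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.
\item Lehmann, E. L. (1952). Testing multiparameter hypotheses. \emph{Annals of Mathematical Statistics} 23, 541--552.
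\item Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.
\item Li, Z., H. Zhou and Z. Zhang (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.
\item Liu, R. Y. and K. Singh (1995). Using i.i.d.\ bootstrap inference for general non-i.i.d.\ models. \emph{Journal of Statistical Planning and Inference} 43, 67--75.
\item Miles, C. H. and A. Chambaz (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv preprint.
\item Pouliot, G. A. (n.d.). An exact $t$-test. Working paper, University of Chicago.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
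\item Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\item Wen, K., T. Wang and Y. Wang (2025). Residual permutation test for regression coefficient testing. \emph{Annals of Statistics} 53. arXiv:2211.16182.
\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.
\item Wu, J. and P. Ding (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{Journal of the American Statistical Association} 116, 1898--1913.
\item Young, A. (2023). Asymptotically robust permutation-based randomization confidence intervals for parametric OLS regression. Working paper, London School of Economics.
\end{list}
\endgroup

\appendix
\section{Proofs}

\subsection{Notation}

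The positive constants $c$ and $C$ may change from line to line, and never depend on $n$ or on the test. We set $0^0=1$. Inequalities between symmetric matrices refer to the positive semidefinite order.

Let $b_n=\beta_n-\beta_0$ and $m_n(z)=n^{-1}\sum_i\E[v_i|Z_i=z]$. The population versions of $\tilde v_i$, $\dot v_i$ and $\psi_i$ are
\[
v_i^w=v_i-m_n(Z_i),\qquad v_i^o=u_i+X_i^{o\prime}b_n,\qquad
\psi_i^*=\begin{pmatrix}\psi^*_{wi}\\ \psi^*_{oi}\end{pmatrix}=\begin{pmatrix}X_i^wv_i^w\\X_i^ov_i^o\end{pmatrix}.
\]
Let $\mu_n=n^{-1/2}\sum_i\E[\psi_i^*]$, $\Sigma_n=n^{-1}\sum_i\E[\psi_i^*\psi_i^{*\prime}]$ and $V_n=n^{-1}\sum_i\V(\psi_i^*)$. Then
\begin{equation}\label{eq:gap}
\Sigma_n-V_n=n^{-1}\textstyle\sum_i\E[\psi_i^*]\E[\psi_i^*]'.
\end{equation}
We always have $\mu_{no}=\sqrt n\,Q_ob_n$. Under \eqref{eq:U}, $\E[\psi_{oi}^*]=Q_ob_n$ for each $i$. Under \eqref{eq:C}, we also have $\E[\psi_{wi}^*]=Q_wb_n$ for each $i$.

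\subsection{Theorem \ref{thm:main}}

Constants in this proof depend only on $\delta$ and the law of $(W,u)$ under $P$. Let $\eps=\eta_1(\phi)+\eta_2(\phi)+n^{-1/2}$. The claim is trivial if $\eps>1$, so we assume $\eps\le1$. Averaging $\phi$ over all relabelings of the observations leaves its expectation under i.i.d.\ laws unchanged and does not increase $\eta_2$. We may therefore assume that $f=\phi-\alpha$ is symmetric in $O_1,\dots,O_n$. Note that $|f|\le1$.

\subsubsection*{Step 1: An orthogonal expansion}

For $0\le m\le n$, define a symmetric multilinear form on $\mathcal G$ by
\[
L_m(g_1,\dots,g_m)=n^{m/2}\,\E_{P^n}\left[f\,g_1(O_1)\cdots g_m(O_m)\right],
\]
and let $L_m=0$ for $m>n$. The $\binom nm$ products $g_1(O_{i_1})\cdots g_m(O_{i_m})$ with $i_1<\dots<i_m$ are orthogonal. They have the same norm and the same inner product with $f$. Bessel's inequality and $\binom nm\ge(n/m)^m$ give
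\begin{equation}\label{eq:bessel}
|L_m(g_1,\dots,g_m)|\le m^{m/2}\textstyle\prod_{l}\|g_l\|_2.
\end{equation}
Expanding the density $\prod_i(1+g_i(O_i))$ yields
\begin{equation}\label{eq:expand}
\E_{P_{g_1}\otimes\cdots\otimes P_{g_n}}[f]=\sum_{I\subset\{1,\dots,n\}}n^{-|I|/2}L_{|I|}\left((g_i)_{i\in I}\right).
\end{equation}

\subsubsection*{Step 2: Reduction to two directions}

Let $\bar W=\E[W|Z]$. The matrix $\E[\bar W\bar W']$ is nonsingular, because the Schur complement of $\E[ZZ']$ in it is $\Delta$. By \eqref{eq:base}, the bounded function
\[
s(Z,u)=\frac{\operatorname{sign}(u)-\E_P[\operatorname{sign}(u)|Z]}{\E_P[\,|u|\,|Z]}
\]
satisfies $\E_P[s|W]=0$ and $\E_P[us|W]=1$. For a bounded $g\in\mathcal G$, let
\[
a=s(Z,u)\,\bar W'\,\E[\bar W\bar W']^{-1}\E_P[Wug],\qquad b=g-a.
\]
Then $a,b\in\mathcal G$, $a$ depends only on $(Z,u)$, and $\E_P[Wub]=0$. Also, $\|a\|_\infty$ and $\|b\|_\infty$ are at most $K\|g\|_\infty$ for some constant $K$. Until Step 5 we fix $g$ with $\|g\|_\infty\le1/K$.

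Let $\ell_{ij}$ be the value of $L_{i+j}$ at $i$ copies of $a$ and $j$ copies of $b$. For an entire function $\Psi(\xi)=\sum\Psi_{ij}\xi_1^i\xi_2^j$ on $\mathbb C^2$, define
\[
\Lambda(\Psi)=\textstyle\sum_{i,j}\ell_{ij}\Psi_{ij}.
\]
This is a finite sum. Write $R=\max(|\xi_1|,|\xi_2|)$. We claim that
\begin{equation}\label{eq:star}
|\Psi(\xi)|\le Ae^{R^2/32}\ \text{ for all }\xi\quad\Longrightarrow\quad|\Lambda(\Psi)|\le3A.
\end{equation}
Indeed, with $m=i+j$, Cauchy's estimate at radius $4\sqrt m$ gives $|\Psi_{ij}|\le A(\sqrt e/4)^mm^{-m/2}$. By \eqref{eq:bessel}, $|\ell_{ij}|\le m^{m/2}$. Finally, $\sum_m(m+1)(\sqrt e/4)^m<3$.

For $t=(t_1,t_2)$ and $\nu=(\nu_1,\nu_2,\nu_3)$, let $|t|=|t_1|+|t_2|$ and
\[
B_\nu(\xi)=\nu_1\xi_1^2+\nu_2\xi_2^2+\nu_3\xi_1\xi_2,\qquad F(t,\nu)=\Lambda\left(e^{t'\xi-B_\nu(\xi)}\right).
\]
The function $F$ is a polynomial. Since $|t|R\le16|t|^2+R^2/64$, \eqref{eq:star} gives
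\begin{equation}\label{eq:Fbound}
|F(t,\nu)|\le3e^{16|t|^2}\quad\text{for all complex $\nu$ with }\max_j|\nu_j|\le1/200.
\end{equation}

\subsubsection*{Step 3: The two requirements as inequalities on $F$}

Let $\kappa=\delta^2/500\le1/2000$. Call a real $\nu$ \emph{admissible} if $\nu_1,\nu_2\in[0,\kappa]$ and $\nu_3^2\le4\nu_1\nu_2$. We prove that for all real $x$ and all admissible $\nu$,
\begin{align}
|F((x,0),0)|&\le C\eps e^{17x^2},\label{eq:E}\\
F((0,x),\nu)&\le C\eps e^{17x^2}.\label{eq:V}
\end{align}
If $x^2>\kappa n$, both follow from \eqref{eq:Fbound} and $e^{-\kappa n}\le Cn^{-1/2}$. So consider a real $t$ with $|t|^2\le\kappa n$ and an admissible $\nu$.

The form $B_\nu$ is positive semidefinite. Hence $B_\nu(\xi)=\{(e_1'\xi)^2+(e_2'\xi)^2\}/4$ for some $e_1,e_2\in\mathbb R^2$ with entries at most $2\sqrt\kappa$ in absolute value. Let $\lambda_i$ equal each of $e_1,-e_1,e_2,-e_2$ for $\lfloor n/4\rfloor$ units, and $0$ for the remaining ones. Set
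\[
\theta_i=\lambda_i+t/\sqrt n,\qquad g_i=\theta_{i1}a+\theta_{i2}b,\qquad w_i=\theta_i'\xi/\sqrt n.
\]
At most five of the $g_i$ are distinct, and $\|g_i\|_\infty\le5\sqrt\kappa\le\delta$. By \eqref{eq:expand} and multilinearity,
\begin{equation}\label{eq:prod}
\E_{P_{g_1}\otimes\cdots\otimes P_{g_n}}[f]=\Lambda\left(\textstyle\prod_i(1+w_i)\right).
\end{equation}

We now compare this product with an exponential. We have
\[
\textstyle\sum_iw_i=t'\xi,\qquad|w_i|\le5R\sqrt{\kappa/n},\qquad
\frac12\sum_iw_i^2=\frac{4\lfloor n/4\rfloor}{n}B_\nu+\frac{(t'\xi)^2}{2n}.
\]
Thus $\frac12\sum_i|w_i|^2$ and $|B_\nu|$ are at most $13\kappa R^2\le R^2/128$, and $|\frac12\sum_iw_i^2-B_\nu|\le(1+|t|^2)R^2/n$. For complex $w$, both $(1+w)e^{-w}$ and $e^{-w^2/2}$ have modulus at most $e^{|w|^2/2}$; for the first, use $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$. Their difference is at most $C|w|^3e^{|w|^2/2}$ in modulus, by Taylor's formula if $|w|\le1$ and by the previous bound otherwise. Telescoping the product gives
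\begin{align*}
\left|\textstyle\prod_i(1+w_i)-e^{t'\xi-B_\nu}\right|
&\le C\left(\textstyle\sum_i|w_i|^3+\left|\frac12\sum_iw_i^2-B_\nu\right|\right)e^{|t|R+R^2/128}\\
&\le Cn^{-1/2}e^{17|t|^2}e^{R^2/32}.
\end{align*}
The last line uses $|t|R\le16|t|^2+R^2/64$ and $1+R^3\le Ce^{R^2/128}$. By \eqref{eq:star} and \eqref{eq:prod},
\[
\left|\E_{P_{g_1}\otimes\cdots\otimes P_{g_n}}[f]-F(t,\nu)\right|\le Cn^{-1/2}e^{17|t|^2}.
\]
If $t=(x,0)$ and $\nu=0$, every $g_i$ equals $xa/\sqrt n$, so the expectation is at most $\eta_1$ in absolute value. This proves \eqref{eq:E}. If $t=(0,x)$, then $\sum_ig_i=\sqrt n\,xb$, so $\sum_i\E_P[Wug_i]=0$ and the expectation is at most $\eta_2$. This proves \eqref{eq:V}.

\subsubsection*{Step 4: All the coefficients $\ell_{ij}$ are small}

Call a quantity \emph{small} if its modulus is at most $C\eps^c$, uniformly over the stated range. For $i+j\le3$, let
\[
G_{ij}(\nu_1,\nu_2)=\Lambda\left(\xi_1^i\xi_2^j\,e^{-\nu_1\xi_1^2-\nu_2\xi_2^2}\right).
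\]
By \eqref{eq:star}, these polynomials are bounded by $C$ for complex $\nu_1,\nu_2$ of modulus at most $1/200$. Let $\E_\omega$ denote expectation over $x\sim\mathcal N(0,2\omega)$. For $0<\omega\le\kappa$,
\begin{equation}\label{eq:gauss}
\E_\omega[e^{x\zeta}]=e^{\omega\zeta^2},\qquad\E_\omega[xe^{x\zeta}]=2\omega\zeta e^{\omega\zeta^2},\qquad\E_\omega[(1+|x|)e^{17x^2}]\le C.
\end{equation}
The operator $\E_\omega$ commutes with $\Lambda$, which is a finite sum of Taylor coefficients.

\medskip\noindent\emph{Substep 1: Exactness.}
Integrate $F((x,0),0)$ and $xF((x,0),0)$ with $\E_\omega$. By \eqref{eq:E} and \eqref{eq:gauss}, $G_{00}(-\omega,0)$ and $G_{10}(-\omega,0)$ are small for $\omega\in[\kappa/2,\kappa]$. Lemma \ref{lem:two} then shows that
\begin{equation}\label{eq:G0}
G_{00}(\nu_1,0)\text{ and }G_{10}(\nu_1,0)\text{ are small for complex }|\nu_1|\le1/400.
\end{equation}

\noindent\emph{Substep 2: The size constraint binds.}
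Fix $\nu_1\in[\kappa/2,\kappa]$ and let $H(x,r)=F((0,x),(\nu_1,\kappa,r))$. The triple $(\nu_1,\kappa,r)$ is admissible for real $|r|\le\kappa$. By \eqref{eq:gauss}, $\E_\kappa[H(x,0)]=G_{00}(\nu_1,0)$, which is small. By \eqref{eq:V}, $\E_\kappa[H(x,0)^+]\le C\eps$. Since $|H|=2H^+-H$, there is $c_0\in(0,1]$ with
\begin{equation}\label{eq:H0}
\E_\kappa|H(x,0)|\le C\eps^{c_0}.
\end{equation}

\noindent\emph{Substep 3: The first-order condition.}
Let
\[
H_1(x)=\partial_rH(x,0)=-\Lambda\left(\xi_1\xi_2\,e^{x\xi_2-\nu_1\xi_1^2-\kappa\xi_2^2}\right).
\]
By \eqref{eq:Fbound} and Cauchy's estimate, $|H(x,r)-H(x,0)-rH_1(x)|\le Cr^2e^{16x^2}$ for $|r|\le\kappa$. Applying \eqref{eq:V} at both $r$ and $-r$, we obtain, for $0<r\le\kappa$,
\[
r|H_1(x)|\le|H(x,0)|+C(\eps+r^2)e^{17x^2}.
\]
Take $r=\kappa\eps^{c_0/2}$ and use \eqref{eq:H0}. This gives
\begin{equation}\label{eq:H1}
\E_\kappa|H_1(x)|\le C\eps^{c_0/2}.
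\end{equation}

\noindent\emph{Substep 4: Recovering the coefficients.}
For $\omega\in[\kappa/4,\kappa/2]$, the $\mathcal N(0,2\omega)$ density multiplied by $1+|x|$ is at most $C$ times the $\mathcal N(0,2\kappa)$ density. By \eqref{eq:H0} and \eqref{eq:H1}, the $\E_\omega$-expectations of $H(x,0)$, $xH(x,0)$, $H_1(x)$ and $xH_1(x)$ are therefore small. By \eqref{eq:gauss}, they are the values at $(\nu_1,\kappa-\omega)$ of
\[
G_{00},\qquad2\omega G_{01},\qquad-G_{11},\qquad-2\omega G_{12}.
\]
Hence $G_{00},G_{01},G_{11},G_{12}$ are small on $[\kappa/2,\kappa]\times[\kappa/2,3\kappa/4]$. By Lemma \ref{lem:two}, they are small for all complex $\nu_1,\nu_2$ of modulus at most $1/400$.

The coefficient of $\nu_1^{i'}\nu_2^{j'}$ in $G_{ij}$ is $\pm\ell_{i+2i',\,j+2j'}/(i'!\,j'!)$. Every $\ell_{ij}$ occurs in one of the functions that we have shown to be small:
\begin{itemize}[itemsep=0pt]
\item[-] in $G_{00}$ or $G_{01}$, if $i$ is even;
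\item[-] in $G_{11}$ or $G_{12}$, if $i$ is odd and $j\ge1$;
\item[-] in $G_{10}(\cdot,0)$, if $i$ is odd and $j=0$, see \eqref{eq:G0}.
\end{itemize}
If $2(i'+j')\le m$, then $400^{i'+j'}i'!\,j'!\le20^mm^{m/2}$. Cauchy's estimate thus gives $|\ell_{ij}|\le C\eps^c\,20^mm^{m/2}$ with $m=i+j$. Since $L_m(g,\dots,g)=\sum_i\binom mi\ell_{i,m-i}$, homogeneity shows that for every bounded $g\in\mathcal G$,
\begin{equation}\label{eq:diag}
|L_m(g,\dots,g)|\le C\eps^c(40K)^mm^{m/2}\|g\|_\infty^m.
\end{equation}

\subsubsection*{Step 5: Unbounded directions and conclusion}

Let $\sigma_1,\dots,\sigma_m$ be independent random signs and $g_\sigma=\sum_l\sigma_lg_l$. By polarization,
\[
m!\,L_m(g_1,\dots,g_m)=\E_\sigma\left[\sigma_1\cdots\sigma_mL_m(g_\sigma,\dots,g_\sigma)\right].
\]
Using \eqref{eq:diag}, homogeneity and $m^m/m!\le e^m$, we get $|L_m(g_1,\dots,g_m)|\le C^{m+1}\eps^cm^{m/2}\prod_l\|g_l\|_\infty$. The geometric mean of this bound and \eqref{eq:bessel} gives, with new constants,
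\begin{equation}\label{eq:interp}
|L_m(g_1,\dots,g_m)|\le C^{m+1}\eps^cm^{m/2}\textstyle\prod_l\left(\|g_l\|_\infty\|g_l\|_2\right)^{1/2}.
\end{equation}

Now let $g\in\mathcal G$ with $\|g\|_6=1$. Put $h_0=g\,1\{|g|\le1\}$, $h_l=g\,1\{2^{l-1}<|g|\le2^l\}$ for $l\ge1$, and $g^{(l)}=h_l-\E_P[h_l|W]$. Then $g^{(l)}\in\mathcal G$ and $g=\sum_lg^{(l)}$ in $L^2(P)$. Moreover, $\|g^{(l)}\|_\infty\le2^{l+1}$ and $\|g^{(l)}\|_2\le2^{2-2l}$, so that $\sum_l(\|g^{(l)}\|_\infty\|g^{(l)}\|_2)^{1/2}\le10$. The form $L_m$ is continuous in $L^2(P)$ by \eqref{eq:bessel}. Expanding each of its arguments and applying \eqref{eq:interp}, we obtain, for all $g\in\mathcal G\cap L^6(P)$,
\[
|L_m(g,\dots,g)|\le C^{m+1}\eps^cm^{m/2}\|g\|_6^m.
\]
Finally, \eqref{eq:expand}, $\binom nm\le n^m/m!$ and $m^m\le e^mm!$ give
\[
\left|\E_{P_g^n}[f]\right|\le C\eps^c\sum_{m\ge0}\frac{(C\sqrt n\,\|g\|_6)^m}{\sqrt{m!}}.
\]
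By the Cauchy--Schwarz inequality, $\sum_mx^m/\sqrt{m!}\le\sqrt2\,e^{x^2}$ for $x\ge0$. The theorem follows. \qed

\subsection{Corollary \ref{cor:main}}

Apply Theorem \ref{thm:main} with $u|W\sim\mathcal N(0,1)$ and $\delta=1/2$. If $\|g\|_\infty\le1/2$, then under $P_g$ we have $\E[u^4|W]\le9/2$ and $\V(u|W)\ge1/2$. The laws that define $\eta_2$ thus belong to $\Ha$. They also have uniformly bounded conditional moments of every order.

The law $P^\beta$ is $P_g^n$ with $1+g=\exp\{uX'(\beta-\beta_0)-(X'(\beta-\beta_0))^2/2\}$. For $\|\beta-\beta_0\|\le1$, we have $|g|\le C\|\beta-\beta_0\|e^{C|u|}$, and hence $\|g\|_6\le C\|\beta-\beta_0\|$. Therefore, any exact test with $\sup_{\Ha}\E[\phi]\le\alpha+\eta$, $\eta\ge0$, satisfies
\begin{equation}\label{eq:gaussbound}
|\E_{P^\beta}[\phi]-\alpha|\le C\eps^c\exp\left(Cn\|\beta-\beta_0\|^2\right),\qquad\eps=\eta+n^{-1/2}.
\end{equation}
For $\|\beta-\beta_0\|>1$ the same bound is trivial once $C$ is large enough, which proves \eqref{eq:intro}. If $\eps=\eps_n\to0$, the right-hand side tends to zero uniformly over $n\|\beta-\beta_0\|^2\le K_n^2\equiv(c/2C)\log(1/\eps_n)$. \qed

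\subsection{Theorem \ref{thm:rate}}

Part 1 follows from \eqref{eq:gaussbound}, because $\eta_n+n^{-1/2}\le2\eta_n$ for large $n$. We turn to Part 2.

\medskip\noindent\emph{Size.}
The permutation average of $\SR\,1\{\mathcal W_o>\tau_n\}$ is at most $\alpha$. By \eqref{eq:exactify},
\begin{equation}\label{eq:sandwich}
\SR\,1\{\mathcal W_o>\tau_n\}\le\phi^{\mathrm S}\le\alpha+1\{\mathcal W_o>\tau_n\}.
\end{equation}
Consider a law in $\Ha$, and let $\hat\Pi$ be the sample version of $\Pi$. Then $T_o=[I_k,-\hat\Pi]\,U$, with $U=n^{-1/2}\sum_iW_iu_i$.

Both $\hat\Pi$ and $\hat\Sigma_{oo}$ are functions of finitely many sample averages of monomials in $(W_i,u_i)$, of degree at most two in $u_i$. These averages have bounded expectations and variances at most $C/n$. The only matrix inverted is $n^{-1}\sum_iZ_iZ_i'$, so both functions are uniformly Lipschitz near the expectations. Their values at the expectations are $\Pi$ and $n^{-1}\sum_i\E[X_i^oX_i^{o\prime}u_i^2]\ge Q_w/M$. By Chebyshev's inequality, $\mathcal W_o\le C\|U\|^2$ with probability at least $1-C/n$.

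By \eqref{eq:A}, $\E[U]=0$. Each coordinate of $U$ is a normalized sum of independent terms, with bounded third moments and variances bounded away from zero. The Berry--Esseen inequality gives, uniformly on $\Ha$,
\[
\Pr[\mathcal W_o>\tau]\le Ce^{-c\tau}+Cn^{-1/2}.
\]
For $\tau=\tau_n$ and $C_1=2/c$, this is $o(\eta_n)$.

\medskip\noindent\emph{Power.}
Along the stated sequences, $\sqrt n\|b_n\|\to\infty$, so $\E[\SR]\to1$ by Part 3 of Proposition \ref{prop:SR}. By Lemma \ref{lem:limit}, $T_o=\sqrt n\,Q_ob_n+O_p(1)$, and $\hat\Sigma_{oo}$ has eigenvalues in $[c,C]$ with probability tending to one. Hence $\mathcal W_o\ge cn\|b_n\|^2$ with probability tending to one. This lower bound exceeds $\tau_n$ if $C_2$ is large enough, and \eqref{eq:sandwich} completes the proof. \qed

\subsection{Theorem \ref{thm:unit}}

It suffices to prove each limit along the subsequences provided by Lemma \ref{lem:limit}.

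\subsubsection*{Step 1: A limit formula}

Suppose that $T-\mu_n\to\mathcal N(0,V)$ in distribution for some nonrandom $\mu_n$, and that $\hat\Sigma\to\Sigma$ in probability. Suppose also that $\Sigma_{ww}$ and $\Sigma_{oo}$ are positive definite and that $V_{wo}=\Sigma_{wo}$. Then
\[
(T_w-\mu_{nw}+N_w,\ T_o-\mu_{no}-N_o)
\]
has a Gaussian limit with nonsingular diagonal blocks $V_{jj}+\Sigma_{jj}$ and cross-covariance $V_{wo}-\Sigma_{wo}=0$. Pass to a subsequence along which each $\mu_{nj}$ either converges or tends to infinity in norm. In the second case, $R_j\to1$ in probability. In all cases, $(R_w,R_o)$ converges in law to a pair of independent Bernoulli variables. Calling their means $\rho_w$ and $\rho_o$,
\begin{equation}\label{eq:formula}
\E[\varphi^{\mathrm D}]\to\alpha+(\rho_w-\alpha)(\rho_o-\alpha)/(1-\alpha).
\end{equation}
If $V_{jj}=\Sigma_{jj}$ and $\mu_{nj}\to\mu_j$, then $\rho_j=\Pr[\chi_k^2(\mu_j'\Sigma_{jj}^{-1}\mu_j/2)>q]$. In particular, if this holds with $\mu_j=0$ for one $j$, then $\E[\varphi^{\mathrm D}]\to\alpha$ along the whole sequence.

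\subsubsection*{Step 2: The exactness correction is negligible}

Fix a realization of the data for which Lemma \ref{lem:limit}(b) holds. Apply Step 1 to $(T^\pi,\hat\Sigma^\pi)$, with centering $(0,T_o-T_w)$. Here $V_{ww}=V_{wo}=\Sigma_{ww}=\Sigma_{wo}=\Omega$. The permutation average of $\varphi^{\mathrm D}$ therefore tends to $\alpha$. By \eqref{eq:exactify} and dominated convergence, $\E|\phi^{\mathrm D}-\varphi^{\mathrm D}|\to0$.

\subsubsection*{Step 3: The three claims}

On $\Hu$, $\E[\psi_{oi}^*]=0$ for all $i$. By \eqref{eq:gap}, $V_{wo}=\Sigma_{wo}$ and $V_{oo}=\Sigma_{oo}$, and $\mu_{no}=0$. Steps 1 and 2 give Part 1.

In Part 2, $\E[\psi_{ji}^*]=Q_jh/\sqrt n$ for $j\in\{w,o\}$. Hence $V=\Sigma$ and $\mu_{nj}=Q_jh\ne0$. Since $v_i^j=u_i+X_i^{j\prime}b_n$ under \eqref{eq:C}, the diagonal blocks of $\Sigma$ are those in the statement. The claim follows from \eqref{eq:formula} and Step 2.

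In Part 3, both $\|\mu_{nj}\|$ tend to infinity. Then $R_w$, $R_o$ and $\varphi^{\mathrm D}$ tend to one in probability, and Step 2 completes the proof. \qed

\subsection{Proposition \ref{prop:SR}}

We work along the subsequences of Lemma \ref{lem:limit}. By part (b) of that lemma, $\mathcal W_w^\pi$ has a $\chi^2_k$ limit, so the critical value of $\SR$ tends to $q$. By part (a), if $\mu_{nj}=0$, then $\mathcal W_j$ has a continuous limit law. This law is stochastically at most $\chi^2_k$, because $V_{jj}\le\Sigma_{jj}$. If $\|\mu_{nj}\|\to\infty$, then $\mathcal W_j\to\infty$ in probability. Part 3 follows.

On $\Ha$ we have $\mu_{no}=0$. Together with $\phi^{\mathrm I}\le\SR$, this gives Part 2. If $\Delta=0$, then $X^w=X^o$. Since $\E[X^w|Z]=0$, we get $\mu_{nw}=\mu_{no}=0$ on $\Ha$, and $\SR$ is asymptotically valid.

If $\Delta\ne0$, choose $\lambda$ with $\Delta\lambda\ne0$, and consider i.i.d.\ observations with $y=X'\beta_0+u$ and
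\[
u=d(Z)'\lambda-X^{w\prime}Q_w^{-1}\Delta\lambda+e,\qquad e|W\sim\mathcal N(0,1).
\]
Then $\E[Zu]=0$ and $\E[X^ou]=\Delta\lambda-\Delta\lambda=0$. For $\|\lambda\|$ small enough, this law belongs to $\Hu$. But $\mu_{nw}=-\sqrt n\,\Delta\lambda$, so $\E[\SR]\to1$. \qed

\section{Technical lemmas}

The first lemma is a form of the classical two-constants theorem; see Ransford (1995, Chapter 4).

\begin{lemma}\label{lem:two}
Let $D\subset\mathbb C$ be an open disc centered at zero, and let $I_1,\dots,I_m\subset D$ be compact real intervals of positive length. There exists $c>0$ such that the following holds for all $\eps\in(0,1]$. If $G$ is holomorphic on $D^m$, $|G|\le1$ on $D^m$ and $|G|\le\eps$ on $I_1\times\cdots\times I_m$, then $|G|\le\eps^c$ on the closed polydisc of half the radius.
\end{lemma}

\begin{proof}
Let $m=1$. Let $h$ be continuous on $\overline D$ and harmonic on $D\setminus I_1$, with $h=1$ on $I_1$ and $h=0$ on $\partial D$. Such a function exists because both boundary components are nondegenerate continua, and it is positive on $D$. The maximum principle for subharmonic functions gives $\log|G|\le h\log\eps$. Take $c$ to be the minimum of $h$ on the smaller disc. For $m>1$, apply this argument to one variable at a time.
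\end{proof}

For the second lemma, place the samples of different sizes on one probability space.

\begin{lemma}\label{lem:limit}
Consider a sequence of laws satisfying Assumptions \ref{A1} and \ref{A2}, with $b_n$ bounded. Every subsequence has a further subsequence along which the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\Sigma_n\to\Sigma$ and $V_n\to V\le\Sigma$, with $V_{ww},V_{oo}\ge Q_w/M$. Moreover, $T-\mu_n\to\mathcal N(0,V)$ in distribution and $\hat\Sigma\to\Sigma$ in probability.
\item $T_o^\pi-T_w^\pi=T_o-T_w$ for all $\pi\in\mathbb S_n$. There exist positive definite matrices $\Omega$ and $\Omega_o$ such that, for almost every realization of the data and $\pi$ uniform on $\mathbb S_n$,
\[
T_w^\pi\to\mathcal N(0,\Omega)\ \text{in distribution},\qquad
\hat\Sigma^\pi\to\begin{pmatrix}\Omega&\Omega\\ \Omega&\Omega_o\end{pmatrix}\ \text{in probability}.
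\]
\end{enumerate}
\end{lemma}

\begin{proof}
None of the quantities involved depends on $\gamma_n$, so we set $\gamma_n=0$.

(a) The $\psi_i^*$ are independent and have uniformly bounded fourth moments. Thus $\Sigma_n$ and $V_n$ converge along a subsequence. Conditioning on $W_i$ gives $\V(\psi^*_{ji})\ge Q_j/M\ge Q_w/M$.

For each $z$, the sums of $X_i^w$ and of $v_i^w$ over the stratum $\{i:Z_i=z\}$ have mean zero and variance $O(n)$. The same is true of $\sum_iZ_iX_i^{o\prime}$ and $\sum_iZ_iv_i^o$. Hence $X_i^w-\tilde X_i$, $v_i^w-\tilde v_i$, $X_i^o-\dot X_i$ and $v_i^o-\dot v_i$ are $O_p(n^{-1/2})$ uniformly in $i$. Residuals are orthogonal to fitted values, so
\[
\textstyle\sum_i\tilde X_i\tilde v_i=\sum_iX_i^wv_i^w-\sum_i(X_i^w-\tilde X_i)(v_i^w-\tilde v_i)=\sum_i\psi_{wi}^*+O_p(1).
\]
The same argument applies to $\sum_i\dot X_i\dot v_i$. Also, $\hat\Sigma=n^{-1}\sum_i\psi_i^*\psi_i^{*\prime}+o_p(1)$. Lyapunov's central limit theorem and Chebyshev's inequality prove (a).

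(b) In stratum $s$, of size $n_s$, we can write $\dot X_i=\tilde X_i+\hat d_s$ and $\dot v_i=\tilde v_i+\hat e_s$. The stratum means $\hat d_s$ and $\hat e_s$ are invariant under $\mathbb S_n$. Therefore $T_o^\pi-T_w^\pi=n^{-1/2}\sum_sn_s\hat d_s\hat e_s$ does not depend on $\pi$.

Let $A_s$ and $\sigma_s^2$ be the stratum averages of $\tilde X_i\tilde X_i'$ and $\tilde v_i^2$. Along a further subsequence, $n_s/n$, $A_s$, $\sigma_s^2$, $\hat d_s$ and $\hat e_s$ converge almost surely to constants, and $n^{-2}\sum_i\tilde v_i^4\to0$ almost surely. The limit of each $\sigma_s^2$ is at least $1/M$. Fix such a realization, and let
\[
\Omega=\lim\sum_s\frac{n_s}nA_s\sigma_s^2\ge Q_w/M,\qquad
\Omega_o=\lim\sum_s\frac{n_s}n(A_s+\hat d_s\hat d_s')(\sigma_s^2+\hat e_s^2)\ge\Omega.
\]
The first sum is the permutation mean of both $\hat\Sigma_{ww}^\pi$ and $\hat\Sigma_{wo}^\pi$. The second is that of $\hat\Sigma_{oo}^\pi$. Within a stratum, any sum $\sum_ia_ic_{\pi(i)}$ has permutation variance at most $(\sum_ia_i^2)(\sum_ic_i^2)/(n_s-1)$. Each entry of $\hat\Sigma^\pi$ thus has variance at most $Cn^{-2}\sum_i(1+\tilde v_i^4)$, which tends to zero.

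Finally, we use the Wald--Wolfowitz--Noether theorem (see Hoeffding, 1951). Let $(a_i)_{i\le m}$ and $(c_i)_{i\le m}$ be centered arrays whose mean squares converge to $\sigma_a^2$ and $\sigma_c^2$. If the $a_i$ are uniformly bounded and $\max_ic_i^2/m\to0$, then $m^{-1/2}\sum_ia_ic_{\pi(i)}\to\mathcal N(0,\sigma_a^2\sigma_c^2)$ under a uniform permutation. When $\sigma_a\sigma_c=0$, this follows from the variance bound above. Apply the theorem in each stratum, with $a_i=\lambda'\tilde X_i$ for a fixed $\lambda\in\mathbb R^k$ and $c_i=\tilde v_i$. The finitely many strata are permuted independently, so the Cram\'er--Wold device gives $T_w^\pi\to\mathcal N(0,\Omega)$.
\end{proof}

\end{document}
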